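# Second Tries and Fifth Cuts: Bounding Minimality Attacks on Exhaustive Even-Split Anonymization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An ℓ-diverse table is meant to limit an attacker's confidence in any individual's sensitive value to 1/ℓ. An attacker who knows the anonymization algorithm can do better, through the "minimality attack". Cormode, Srivastava, Li and Li showed that splitting groups into equal parts almost removes this advantage, and concluded that relaxed Mondrian is effectively immune [3]. Their proof considers one candidate split per group.

We study how far this guarantee extends to algorithms that may cut at the median of any of $d$ attributes and stop only when every cut fails. All bounds are worst-case, under the uniform prior. With the usual diversity test, two attributes already allow certain disclosure for every $\ell\ge2$. If both halves of a cut are held to the same quota, then on tables of at most $m\ell$ rows the best such algorithm, randomized or not, allows confidence of order (a) $\min\{1,m/\ell\}$ for $d=2$, (b) $\min\{1,m^{\Theta(1)}/\ell\}$ for $d=3,4$, and (c) $\min\{1,2^{\Theta(dm)}/\ell\}$ for $d\ge5$ and $m$ above an absolute constant. The jump comes from a sharp threshold. Learning only that four exact bisections of a group all fail leaves the confidence at $O(1/\ell)$, whereas five can bring it arbitrarily close to 1 for every $\ell\ge10$.

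## 1. INTRODUCTION

The owner of a table of personal records would like to share it without exposing the people it describes. A common method of *anonymization* divides the rows into groups and reveals only which sensitive values occur in each group. Under ℓ-diversity [9], no sensitive value may occupy more than a $1/\ell$ fraction of a group. Small groups answer queries more accurately, so algorithms keep dividing for as long as the requirement allows.

This behavior is itself informative. A group that was left whole could not be divided, and an attacker can discard every arrangement of values that would have permitted a division. This is the *minimality attack* of Wong et al. [10]; Zhang et al. [13] made a similar observation.

Cormode et al. [3] bounded the strength of the attack and proposed symmetry as a defense. If a group fails to split into two equal halves, the attacker cannot tell which half was at fault. Their Theorem 5 bounds the confidence against such "even-split" algorithms by $1/(\ell-2/3)$, and they apply it to the relaxed version of Mondrian [8].

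However, Mondrian has a candidate cut for each attribute, and it stops when no cut is allowed. Each failure is symmetric on its own, but several failures together need not be. Does the guarantee survive a second try? If it does not, can a better rule for choosing among the cuts restore it?

We show that no rule can, and we quantify the loss. The results are consistent with the theorem of [3] for algorithms that consider one split per group. They show that its conclusion about Mondrian fails for implementations that try every attribute before stopping.

**Contributions and Organization.** Section 2 defines *exhaustive* even-split algorithms. It also defines a *level* test, which removes an asymmetry caused by rounding. Our contributions are as follows.

We show that two attributes suffice for certain disclosure if the algorithm uses the usual test, or if it tries the cuts in a publicly known order. We then give a lower bound that applies to every rule for choosing cuts, under either test. It tends to 1 as the table grows (Section 3).

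We find the exact number of failed cuts that the symmetry argument can absorb. Under the level test, the failure of up to four cuts of a group leaves confidence $O(1/\ell)$, whatever the size of the group and the number of sensitive values. For $\ell\ge10$, five exact bisections can expose an individual almost completely in a group of $O(\ell\log\ell)$ rows. Together with an analysis of random choice, these results give Table 1 (Section 4).

| Attributes | Lower bound, every algorithm | Upper bound, random choice |
|---|---|---|
| $d=2$ | $m/(m+2\ell)$ | $O(m/\ell)$ |
| $d=3,4$ | $m/(m+2\ell)$ | $O(m^{\log_2 d}/\ell)$ |
| $d\ge5$, $m\ge10^4$ | $\frac12\min\{1,e^{dm/2500}/\ell\}$ | $2^{3dm}/\ell$ |

Table 1: Worst-case confidence for exhaustive algorithms with the level test, on tables of at most $m\ell$ rows ($m\ge3$).

## 2. EVEN SPLITS AND MINIMALITY

Each row of a table has $d$ numeric quasi-identifiers (QIs) and a sensitive attribute (SA) from a finite domain. An algorithm partitions the rows into groups. For each group it publishes the members and the multiset of their SA values. Appendix A discusses related attacks.

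### 2.1 Privacy Guarantees

Fix an integer $\ell\ge2$. A set of $n$ rows is **ℓ-diverse** if $n\ge\ell$ and no sensitive value occurs in it more than $n/\ell$ times. In **simple** ℓ-diversity every SA value is sensitive. In **binary** ℓ-diversity rows are positive or negative, and only the positive value is sensitive. The input table is assumed to be ℓ-diverse.

### 2.2 Anonymization Methods

Each QI orders the rows, with ties broken by a fixed public rule that ignores the SA. *Cut $j$* of a group of $n$ rows puts the first $\lfloor n/2\rfloor$ rows in the order of QI $j$ into the *lower half*, and the others into the *upper half*. We consider two tests for accepting a cut.

**The plain test** accepts if both halves are ℓ-diverse.

**The level test** accepts if $n\ge2\ell$ and neither half has more than $r=\lfloor n/(2\ell)\rfloor$ copies of any sensitive value.

The level test holds both halves to the quota of the smaller one. The two tests agree unless $n\equiv-1\pmod{2\ell}$. In particular, they agree on exact bisections.

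DEFINITION 1 (EXHAUSTIVE ALGORITHM). *An even-split algorithm is* exhaustive *if it starts from the whole table, divides each group along an accepted cut whenever there is one, and publishes the groups that have no accepted cut. Its choice among accepted cuts may be randomized and may depend on the entire input.*

### 2.3 Minimality Attacks

As in [3, 12], the attacker knows the QIs, the algorithm $\mathcal A$ and the output $\mathcal D$. A *world* $W$ assigns SA values to the rows, and all worlds are equally likely a priori.

DEFINITION 2 (CONFIDENCE). *The attacker's confidence that row $u$ has the sensitive value $x$ is*
$$\frac{\sum_{W:\,W(u)=x}\Pr[\mathcal A(W)=\mathcal D]}{\sum_W\Pr[\mathcal A(W)=\mathcal D]}.$$

Our upper bounds hold for both forms of diversity. We describe the lower bounds in the binary form. They carry over to simple ℓ-diversity when the domain is large enough to give the negative rows distinct values. A value that occurs once never causes a rejection, and each set of positive rows then corresponds to the same number of worlds.

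## 3. ANALYSIS OF TWO ATTRIBUTES

An exhaustive algorithm leaks information in two ways.

1) *Halting.* Every cut of a published group was rejected.

2) *Choice.* When one cut is taken, the reason may be that the others were rejected.

### 3.1 Rounding and Fixed Preferences

Either leak can be total in a straightforward implementation.

CLAIM 3. *Let $d=2$ and $\ell\ge2$.*

*(a) Under the plain test, there is a table of $4\ell-1$ rows on which every exhaustive algorithm reveals all positive rows with certainty.*

*(b) Under either test, an algorithm that takes the first accepted cut, in an order determined by the QIs, reveals a positive row with certainty on some table of $2\ell+1$ rows.*

The examples are in Appendix B, and the remaining proofs are in Appendices C–E.

### 3.2 Arbitrary Choice Rules

The level test defeats the first example, and a random order defeats the second. One might hope that the two changes together restore a bound of $O(1/\ell)$. The next theorem rules this out for any method of choosing cuts.

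THEOREM 4. *Let $d\ge2$, $\ell\ge2$ and $s=2^h$ with $h\ge1$. The following hold for every exhaustive algorithm, under either test.*

*(a) Some output on a table of $s\ell+1$ rows gives confidence at least $s/(s+\ell)$.*

*(b) Some output on a table of $s\ell$ rows gives confidence at least $\gamma/(1+\gamma)$, where $\gamma=(1-1/\ell)^{h-1}s/(s+\ell-1)$.*

In (b), every group large enough to be divided is bisected exactly. For $\ell^2\le s<2\ell^2$ the bound tends to $1/2$ as $\ell\to\infty$, so the effect does not depend on rounding.

The construction has one row $u$ that the algorithm can steer into any of $s$ groups. When $u$ is positive, the data force its destination, and every destination occurs. To hide this, the algorithm must also send $u$ to each destination when it is negative. There are too few negative worlds to cover all $s$ of them.

## 4. ANALYSIS OF HALTING

The symmetry argument of [3] concerns the halting leak, which we now isolate.

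DEFINITION 5 (HALTING BELIEF). *Fix a group with $d$ cuts and an ℓ-diverse multiset of values. Let $W$ be a uniformly random arrangement of the multiset, and let $E$ be the event that the level test rejects every cut. When $\Pr[E]>0$, the* halting belief *for a row $u$ and a sensitive value $x$ is $\Pr[W(u)=x\mid E]$.*

If the whole table is published as one group, this is the attacker's confidence against every exhaustive algorithm with the level test.

### 4.1 Five Cuts

THEOREM 6. *Let $L,b\ge1$, $\ell\ge10^L$ and $k\ge\max\{1000,40b\}$ be integers. There is a table with $5L$ QIs, an even number $n<10k\ell$ of rows, and $5k+b$ positives, which every exhaustive algorithm publishes as one group under either test. It contains a set $Z$ of $b$ rows, determined by the QIs, such that*
$$\Pr[\text{all rows of }Z\text{ are positive}\mid E]\ \ge\ \frac1{1+\ell^{\,b}e^{-kL/25}}.$$

With $L=b=1$ and $k=O(\log(\ell/\varepsilon))$, five exact bisections give confidence $1-\varepsilon$.

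For any single cut, the two halves are equally likely a priori to hold too many positives. We arrange the five cuts so that one combination of overfull halves is exponentially more likely than the others. We then set the quota so that this combination is impossible unless all of $Z$ is positive.

**Exposing many individuals.** Take $b\ge9$ and $k=\lceil 50b(\ln\ell)/L\rceil$. Then an $\Omega(L/\log\ell)$ fraction of the positive rows is identified at once, with error probability at most $\ell^{-b}$.

The example also extends to tables with many groups. Place $2^h$ copies of it far apart along the main diagonal. Every cut of a larger group then separates whole copies, so the same inference applies to each copy.

### 4.2 Four Cuts

No such construction exists with fewer cuts.

THEOREM 7. *There is an absolute constant $C$ such that, for $d\le4$, every halting belief is at most $C/\ell$.*

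The proof tries to move the value $x$ away from $u$ by a bounded number of swaps that keep every cut rejected. Worlds that admit such a repair contribute $O(1/\ell)$. The remaining worlds are essentially those in which the copies of $x$ lie on the boundary of what the cuts permit. An entropy inequality on $\{\pm1\}^4$ shows that these worlds are negligible. The proof uses compactness and gives no numerical value for $C$.

For larger $d$, the following bounds match Theorem 6, up to a constant factor in the exponent and in the number of rows exposed.

LEMMA 8. *In a group of $n$ rows with $d$ cuts, every halting belief is at most $2^{(d+1)n/\ell}/\ell$. In the binary case with $a$ positives, if $b$ given rows are all positive with probability at least $1/2$ given $E$, then $b\log_2\ell\le(d+1)a+1$.*

### 4.3 Randomized Choice Methods

**Random Cut (RC)** uses the level test and chooses uniformly among the accepted cuts, independently at each group. Each level of its recursion increases the attacker's confidence by a factor of at most $d$.

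Let $R_d(m,\ell)$ be the infimum, over exhaustive algorithms with the level test, of the largest confidence that occurs on tables with $d$ QIs and at most $m\ell$ rows.

THEOREM 9. *Let $\ell\ge2$. For $d\in\{2,3,4\}$ and integer $m\ge3$,*
$$\frac m{m+2\ell}\ \le\ R_d(m,\ell)\ \le\ \frac{C(2m)^{\log_2d}}\ell .$$
*For $d\ge5$ and integer $m\ge10^4$,*
$$\frac12\min\Big\{1,\frac{e^{dm/2500}}\ell\Big\}\ \le\ R_d(m,\ell)\ \le\ \frac{2^{3dm}}\ell .$$
*RC satisfies both upper bounds.*

Thus RC is optimal within a constant factor for two attributes. With at most four attributes, it prevents constant confidence until the table has $\ell^{1+\Omega(1)}$ rows. With five, every exhaustive algorithm fails on some table of $O(\ell\log\ell)$ rows.

## 5. CONCLUSIONS AND FUTURE WORK

The protection that [3] derives from equal halves depends on considering only one split per group. A publisher who wants that protection should choose the attribute from the QIs alone and stop if its cut fails. An algorithm that always takes an accepted cut when one exists cannot guarantee $O(1/\ell)$, even with two attributes.

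Our lower bounds use constructed tables, and we make no claim about how often these leaks arise in real data. Two quantitative questions remain open: the exponent of $m$ for $d=3,4$, which lies between 1 and $\log_2d$, and the best constant in Theorem 7.

## 6. REFERENCES

[1] S. Chhillar, M. K. Righi, R. E. Sutter, and E. M. Kornaropoulos. Exposing privacy risks in anonymizing clinical data: Combinatorial refinement attacks on k-anonymity without auxiliary information. arXiv:2509.03350, 2025.

[2] A. Cohen. Attacks on deidentification's defenses. In *USENIX Security*, 2022.

[3] G. Cormode, D. Srivastava, N. Li, and T. Li. Minimizing minimality and maximizing utility: Analyzing method-based attacks on anonymized data. *PVLDB*, 3(1), 2010.

[4] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, 2nd edition, 2006.

[5] P. Erdős. On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.*, 51:898–902, 1945.

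[6] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

[7] D. Kifer. Attacks on privacy and deFinetti's theorem. In *SIGMOD*, 2009.

[8] K. LeFevre, D. DeWitt, and R. Ramakrishnan. Mondrian multidimensional k-anonymity. In *ICDE*, 2006.

[9] A. Machanavajjhala, J. Gehrke, D. Kifer, and M. Venkitasubramaniam. ℓ-diversity: Privacy beyond k-anonymity. In *ICDE*, 2006.

[10] R. C.-W. Wong, A. W.-C. Fu, K. Wang, and J. Pei. Minimality attack in privacy preserving data publishing. In *VLDB*, 2007.

[11] R. C.-W. Wong, A. W.-C. Fu, K. Wang, and J. Pei. Anonymization-based attacks in privacy-preserving data publishing. *ACM Trans. Database Syst.*, 34(2), 2009.

[12] X. Xiao, Y. Tao, and N. Koudas. Transparent anonymization: Thwarting adversaries who know the algorithm. *ACM Trans. Database Syst.*, 35(2), 2010.

[13] L. Zhang, S. Jajodia, and A. Brodsky. Information disclosure under realistic assumptions: Privacy versus optimality. In *ACM CCS*, 2007.

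# APPENDIX

## A. EARLIER ATTACKS AND BOUNDS

Wong et al. [10, 11] attacked several algorithms, including Mondrian, through examples. Their basic inference blames a failed split on the smaller of two unequal parts. The attack on strict Mondrian in [3] works this way, and Claim 3(a) adapts it to halves that differ by one row. The observation that passing over a candidate leaks information is due to Zhang et al. [13], and it underlies Claim 3(b).

Xiao et al. [12] defined disclosure risk for arbitrary known algorithms, and designed algorithms that keep it at most $1/\ell$. Our results show that no exhaustive even-split algorithm with two or more attributes can meet their guarantee.

More recently, Cohen [2] attacked all minimal hierarchical k-anonymizers on suitable distributions, and Chhillar et al. [1] exploited the greedy choices of a local recoding algorithm. Those attacks refine generalized values under k-anonymity. Kifer's attack [7] drops the uniform prior, which we keep. We know of no earlier lower bound covering every rule for choosing among even splits, or of an earlier threshold on the number of failed bisections.

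The proofs use standard tools: switching (double counting), exponential weighting, the method of types [4], and Erdős's application of Sperner's theorem to signed sums [5].

## B. EXAMPLES FOR CLAIM 3

**(a)** Take $4\ell-1$ rows, and choose the QIs so that the two lower halves, each of size $2\ell-1$, share exactly two rows. This is possible because their union then has $4\ell-4$ rows. Make the two shared rows positive and all others negative.

A lower half may hold one positive, and an upper half may hold two. So a cut is rejected exactly when both positives are in its lower half. The table is therefore published whole, and this happens for no other pair of positives.

**(b)** Place rows $i=1,\dots,2\ell$ at $(i,-i)$, and a row $u$ at $(2\ell+1,0)$. Both cuts separate the first $\ell$ rows from the next $\ell$, and they send $u$ to opposite sides. Make $u$ positive, together with one row of the block that $u$ joins under the preferred cut.

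The preferred cut is rejected, and the other cut gives two groups with one positive each. If $u$ were negative in a world consistent with this output, each block would hold one positive and the preferred cut would have been taken. So the attacker knows that $u$ is positive. □

## C. DETAILED TECHNICAL MATERIAL

### C.1 Proof of Theorem 4

PROOF. Further QIs can be copies of the first, so let $d=2$. Let $N=s\ell+1$ in (a) and $N=s\ell$ in (b). Place rows $i=1,\dots,N-1$ at $(i,-i)$, and place $u$ at $(N,0)$. Then $u$ is last in both orders. We consider the worlds with $s$ positives.

Every group that arises is a run of consecutive rows, possibly together with $u$. If the group does not contain $u$, its two cuts give the same partition. If it does, cut 1 sends $u$ with the later part of the run, and cut 2 sends $u$ with the earlier part.

So the possible partitions into $s$ groups are $P_1,\dots,P_s$, defined as follows. The partition $P_i$ divides $1,\dots,N-1$ into $s$ consecutive runs and adds $u$ to the $i$th. All runs have length $\ell$, except that in (b) the $i$th has length $\ell-1$.

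Say that a world *fits* $P_i$ if each part has exactly one positive. The parts have fewer than $2\ell$ rows, so they cannot be cut further, and $P_i$ can be published only in a world that fits it.

Let $\mathcal F$ be the event that the output has $s$ groups. Then $\Pr[u\text{ positive}\mid\mathcal F]$ is an average of the confidences of these outputs, so it suffices to bound it from below.

**(a)** The runs are the same for all $i$. There are $\ell^s$ worlds in which $u$ is negative and some $P_i$ is fitted.

For each $i$, there are $\ell^{s-1}$ worlds that fit $P_i$ with $u$ positive. In such a world the $i$th run has no positive, and every other run has one. A cut that separates $u$ from the $i$th run leaves $k+1$ positives among $k\ell+1$ rows, for some $k$, and is rejected. All other cuts of groups with at least two runs are accepted. Every exhaustive algorithm therefore outputs $P_i$. Hence
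$$\Pr[u\text{ positive}\mid\mathcal F]\ge\frac{s\ell^{s-1}}{s\ell^{s-1}+\ell^s}=\frac s{s+\ell}.$$

**(b)** Let $N_i$ be the set of worlds that fit $P_i$ with $u$ negative, so $|N_i|=(\ell-1)\ell^{s-1}$. The partitions $P_{i-1}$ and $P_i$ differ by exchanging $u$ with row $(i-1)\ell$. That row must be positive in any world of $N_i\setminus N_{i-1}$, which gives $|N_i\setminus N_{i-1}|\le|N_i|/\ell$. So
$$\Big|\bigcup_iN_i\Big|\le(\ell-1)\ell^{s-2}(s+\ell-1).$$

In a group that contains $u$, the two cuts differ by exchanging $u$ with the middle row of the run. The $h$ middle rows met on the way to $P_i$ lie in distinct parts of $P_i$, none of which contains $u$. So $(\ell-1)^h\ell^{s-1-h}$ worlds fit $P_i$ with $u$ positive and all these rows negative.

In each such world, the cuts that lead to $P_i$ are accepted. Any cut that departs from them leaves $k+1$ positives among $k\ell$ rows and is rejected. The output is forced to be $P_i$, so these sets of worlds are disjoint for different $i$. Given $\mathcal F$, the odds that $u$ is positive are at least
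$$\frac{s(\ell-1)^h\ell^{s-1-h}}{(\ell-1)\ell^{s-2}(s+\ell-1)}=\gamma.\qquad\square$$

### C.2 Proof of Lemma 8

PROOF. Both claims are trivial if $\ell<2^{d+1}$, so assume $\ell\ge2^{d+1}$. Let $x$ occur $a\le n/\ell$ times. Say that a sensitive value *blocks* a cut if some half has more than $r$ copies of it.

Suppose first that $n<2\ell$ or $a>r$. We claim that $\Pr[E]\ge2^{-(d+1)a}$. If $n<2\ell$, then $E$ is certain. Otherwise, some set of at least $n/2^d$ rows is separated by no cut. All copies of $x$ fall in this set with probability at least $(2^{-d}-a/n)^a\ge2^{-(d+1)a}$, and then $x$ blocks every cut.

Any $b$ given rows all hold $x$ with prior probability at most $\ell^{-b}$. Given $E$, the probability is therefore at most $\ell^{-b}2^{(d+1)a}$. This proves both claims in this case, which is the only one in the binary setting with $\Pr[E]>0$.

Now let $n\ge2\ell$ and $a\le r$, so that $x$ blocks no cut. In a world of $E$ with $W(u)=x$, fix one blocking value for each cut. At least $n-(d+1)n/\ell\ge n/2$ rows hold neither $x$ nor a fixed value. Swapping the value of $u$ with that of any such row gives a world of $E$. Each world arises in this way at most $a$ times. So the halting belief is at most $2a/n\le2/\ell$. □

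### C.3 Proof of Theorem 9

PROOF. *Upper bounds.* Suppose RC publishes $u$ in a group $G$ at depth $h$. Since $\ell\le|G|\le\lceil m\ell/2^h\rceil$, we have $2^h\le2m$.

Tell the attacker, in addition, all the cuts taken and the values of all rows outside $G$. The original confidence is an average of the confidences under this extra information.

Consider the probability of the revealed execution as a function of the arrangement inside $G$. It is zero unless $E$ holds for $G$. Acceptance of the cuts that were taken depends only on the published multisets. Groups disjoint from $G$ contribute constant factors. Each of the $h$ ancestors of $G$ contributes the reciprocal of its number of accepted cuts, which lies in $[1/d,1]$.

So the confidence is at most $d^h$ times the halting belief. For $d\le4$, apply Theorem 7 with $d^h\le(2m)^{\log_2d}$. For $d\ge5$, apply Lemma 8 with $d^h\le d^m\le2^{dm}$.

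*Lower bounds.* Let $s$ be the largest power of two less than $m$. Then $s\ge m/2$, and Theorem 4(a) gives $R_d\ge m/(m+2\ell)$ for all $d\ge2$. When $\ell<10$ and $m\ge10^4$, this exceeds $1/2$ and so also gives the second lower bound.

For $\ell\ge10$, apply Theorem 6 with $b=1$, $k=\lfloor m/10\rfloor$ and $L=\min\{\lfloor d/5\rfloor,\lfloor\log_{10}\ell\rfloor\}$, repeating a QI as needed. The confidence is at least $\frac12\min\{1,e^{kL/25}/\ell\}$. If $L=\lfloor d/5\rfloor$, then $kL/25\ge(m/11)(d/9)/25\ge dm/2500$. Otherwise $e^{kL/25}\ge e^{40L}>\ell$. □

## D. ANALYSIS OF FIVE CUTS

### D.1 The construction

Index the cuts by pairs $(i,j)\in[L]\times[5]$. The *signature* of a row $v$ is $(V_1(v),\dots,V_L(v))$, where $j\in V_i(v)$ if $v$ is in the lower half of cut $(i,j)$.

Let $\mathcal S$ consist of the five singletons in $[5]$ and their five complements. The table has:

- $M$ rows with each signature in $\mathcal S^L$;
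- a set $Z$ of $b$ rows with signature $(\emptyset,\dots,\emptyset)$;
- $b$ rows with signature $(V,\dots,V)$, for each of the five triples $V=\{j,j+1,j+2\}$ modulo 5.

So $n=10^LM+6b$. Each $j$ belongs to five sets of $\mathcal S$ and to three triples. Each prescribed lower half therefore has exactly $n/2$ rows, and we realize it by giving those rows the smallest values of the corresponding QI.

Put $r=4k+b-1$, and let $M$ be the least integer with $n\ge2\ell r$. Since $10^L\le\ell$, we have $\lfloor n/(2\ell)\rfloor=r$ and $n<10k\ell$. Also $10^LM\ge2\ell r-6b\ge8k\ell-6$, so the integer $M$ is at least $8k$. The number of positives is $a=5k+b\le2r$, so the table is ℓ-diverse.

Identify a world with its set $A$ of positive rows. Since $a-(r+1)=k$, a cut is rejected exactly when one of its halves has at most $k$ positives. For $A\in E$, let $U_i$ be the set of $j$ for which the lower half of cut $(i,j)$ has more positives than the upper half. Then
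$$|\{v\in A:\ j\in V_i(v)\,\triangle\,U_i\}|\le k\qquad\text{for all }i,j.\tag{1}$$

LEMMA 10. *If $A\in E$ and $U_i\notin\mathcal S$ for some $i$, then $Z\subseteq A$.*

PROOF. By (1), $\sum_{v\in A}|V_i(v)\triangle U_i|\le5k$. At most $b$ rows of the table have $V_i=U_i$, so at least $5k$ terms of this sum are nonzero. Equality must hold throughout. Thus exactly $b$ rows of $A$ have $V_i=U_i$, and for each $j$ exactly $k$ have $V_i=U_i\triangle\{j\}$.

The first fact shows that $U_i$ is empty or a triple. The second excludes a triple, because no row has $|V_i|=2$. So $U_i=\emptyset$, and the $b$ rows are those of $Z$. □

### D.2 Counting the worlds

LEMMA 11. *The number of $A\in E$ with $Z\subseteq A$ is at least*
$$\frac{M^{5k}}{(5k)!}\Big(\frac78\Big)^{5k/2}\Big(\frac{3125^k}{(5k+1)^4}\Big)^L.$$

PROOF. Add to $Z$ a set of $5k$ rows such that, for every $i$, each singleton occurs $k$ times as $V_i$. Every lower half then has exactly $k$ positives, so $E$ holds.

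There are $((5k)!/k!^5)^L$ suitable sequences of signatures. The coefficient $(5k)!/k!^5$ is the largest of at most $(5k+1)^4$ multinomial coefficients that sum to $3125^k$.

A signature used $q$ times has $q\le k$. It can be filled with distinct rows in
$$\prod_{y=0}^{q-1}(M-y)\ge M^q(7/8)^{q/2}$$
ways, because $1-y/M\ge1-y/(8k)\ge(7/8)^{y/k}$ for $0\le y\le k$. Multiply over signatures and divide by the $(5k)!$ orderings. □

LEMMA 12. *The number of $A\in E$ with $Z\not\subseteq A$ is at most $10^L\cdot1.6^{bL}\cdot2048^{kL}M^a/a!$.*

PROOF. By Lemma 10, $(U_1,\dots,U_L)\in\mathcal S^L$. Fix one of these $10^L$ choices. Set $y_{ij}=1/5$ if $U_i$ is $\{j\}$ or its complement, and $y_{ij}=2/5$ otherwise. Give row $v$ the weight
$$\rho(v)=\prod_i\ \prod_{j\in V_i(v)\triangle U_i}y_{ij}\le1 .$$
By (1), each set $A$ being counted has $\prod_{v\in A}\rho(v)\ge(16/3125)^{kL}$. For each $i$,
$$\sum_{V\in\mathcal S}\ \prod_{j\in V\triangle U_i}y_{ij}=1+4\cdot\tfrac15\cdot\tfrac25+4\big(\tfrac25\big)^3+\tfrac15\big(\tfrac25\big)^4=1.58112 .$$
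Since $M\ge320b$, we have $6b\le0.01875M$. Hence $\sum_v\rho(v)\le1.58112^LM+6b\le1.6^LM$.

The sum of $\prod_{v\in A}\rho(v)$ over all sets of size $a$ is therefore at most $(1.6^LM)^a/a!$. Divide by $(16/3125)^{kL}$, and use $1.6^5\cdot3125/16=2048$. □

PROOF OF THEOREM 6. By Lemma 11, $E$ is nonempty; take any of its worlds as the table. Since $n$ is even, under either test an exhaustive algorithm publishes a single group exactly on $E$.

As $a!\ge(5k)!\,(5k)^b$, the ratio of the bound in Lemma 12 to that in Lemma 11 is at most
$$\Big(\frac{1.6^LM}{5k}\Big)^b\Big[10(5k+1)^4\Big(\frac{2048}{3125}\Big(\frac87\Big)^{5/2}\Big)^k\Big]^L .$$
The first factor is at most $\ell^b$, because $1.6^LM\le0.16n<1.6k\ell$. For the second, $\frac{2048}{3125}(\frac87)^{5/2}<0.92$, and $10(5k+1)^4\,0.92^k\le e^{-k/25}$ for $k\ge1000$. So the odds against $Z\subseteq A$ are at most $\ell^be^{-kL/25}$. □

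## E. ANALYSIS OF FOUR CUTS

By repeating cuts, assume $d=4$. Assume also that $n\ge2\ell$, since otherwise $E$ is certain.

For a row $v$, define $\sigma(v)\in\{\pm1\}^4$ by $\sigma_j(v)=1$ if $v$ is in the upper half of cut $j$. Then $\sum_v\sigma_j(v)\in\{0,1\}$. The rows with $\sigma(v)=c$ form *cell* $c$.

Let $A$ be the set of rows holding $x$. It is a uniformly random set of size $a\le n/\ell$. Put
$$S(A)=\sum_{v\in A}\sigma(v),\qquad t=2(r+1)-a\ge1,\qquad J(A)=\{j:|S_j(A)|\ge t\}.$$
Then $J(A)$ is the set of cuts that $x$ blocks. The event $E_x$ that $J(A)=[4]$ is contained in $E$.

We write $D(\cdot\|\cdot)$ for relative entropy, with natural logarithms. We use Bernstein's inequality, which holds for sampling without replacement by [6, Theorem 4], in the following form. If $Y$ is the sum of $q$ values sampled without replacement from a population in $[-1,1]$ with variance $V$, then for $y>0$,
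$$\Pr[Y-\mathsf EY\ge y]\le\exp\big(-y^2/(2qV+2y)\big).\tag{2}$$

### E.1 Repairing a world

Let $K$ be a positive integer. Call a set $A\ni u$ *$K$-repairable* if, for some $0\le k\le K$, there are cells $c_1,\dots,c_k$ and $c'_0,\dots,c'_k$, not necessarily distinct, such that:

- each $c_i$ contains at least $\max\{a/K,2k\}$ rows of $A$;
- each $c'_i$ contains at least $n/K$ rows;
- the vector $S'=S(A)-\sigma(u)-\sum_{i=1}^kc_i+\sum_{i=0}^kc'_i$ has $|S'_j|\ge t$ for all $j\in J(A)$.

This property is preserved when $K$ increases, and it depends only on the number of rows of $A$ in each cell. If $J(A)=\emptyset$, then $A$ is 16-repairable, using $k=0$ and a largest cell.

LEMMA 13. *If $\ell\ge20K^2$, then*
$$\ell\Pr[u\in A\mid E]\le(K+1)(2K)^{2K+1}+\frac{\Pr[A\text{ is not }K\text{-repairable}\mid u\in A]}{\Pr[E]}.$$

PROOF. Consider a world of $E$ in which $A\ni u$ is repairable with a given $k$. For each cut outside $J(A)$, fix a value that blocks it.

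Put $v_0=u$. Choose distinct rows $v_1,\dots,v_k$ of $A\setminus\{u\}$ with $v_i$ in $c_i$. Each has at least $a/(2K)$ choices. Choose distinct rows $v'_0,\dots,v'_k$ with $v'_i$ in $c'_i$, holding neither $x$ nor a fixed value. Each has at least $n/K-5n/\ell-K\ge n/(2K)$ choices.

Swap the values of $v_i$ and $v'_i$ for every $i$. The fixed values have not moved, and $x$ still blocks the cuts in $J(A)$. So the new world is in $E$.

Given the new world, there are at most $a^{k+1}$ possibilities for the $v'_i$ and $n^k$ for the $v_i$, and these determine the old world. The worlds considered therefore form at most a $(2K)^{2k+1}a/n$ fraction of $E$. Sum over $k$, add the worlds that are not repairable, and use $\Pr[u\in A]=a/n\le1/\ell$. □

### E.2 An entropy inequality

For $0\le\theta\le1$ and $0<p<1$, let $g(\theta,p)$ be the relative entropy of a coin with bias $\theta+(1-\theta)p$ with respect to a coin with bias $p$. It will measure the cost of blocking every cut by crowding $x$ into a largest cell. The next lemma is the step that requires $d\le4$.

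LEMMA 14. *Let $\mu,\nu$ be distributions on $\{\pm1\}^4$, where $\mu$ has mean zero and largest atom $p$. Let $0<\theta<1$, and let $w$ be a probability vector on $[4]$. Suppose that $w\cdot c\le\theta$ on the support of $\mu$, and that $\mathsf E_\nu c_j=\theta$ whenever $w_j>0$. Then $D(\nu\|\mu)>g(\theta,p)$.*

PROOF. We may assume that $\operatorname{supp}\nu\subseteq\operatorname{supp}\mu$, since otherwise the left side is infinite. As $\mathsf E_\nu\,w\cdot c=\theta$, the distribution $\nu$ is supported on $F=\{c:w\cdot c=\theta\}$. With $\varphi=\mu(F)$, this gives $D(\nu\|\mu)\ge-\ln\varphi$. Since $\mu$ has mean zero, $\theta\varphi\le1-\varphi$, so
$$\varphi\le1/(1+\theta).\tag{3}$$

The function $g$ is convex and increasing in $\theta$, with $g(0,p)=0$. Also
$$\frac{\partial g}{\partial p}=(1-\theta)\ln\Big(1+\frac\theta{(1-\theta)p}\Big)-\frac\theta p\ \in\ \Big(-\frac1p,\,0\Big).$$
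So $g$ decreases in $p$, while $g+\ln p$ increases.

Let $I$ be the support of $w$. Since $\theta<1$, each $c\in F$ has a $-1$ in some coordinate of $I$. Under $\nu$, each of these coordinates is $-1$ with probability $(1-\theta)/2<1/2$. Hence $|I|\ge3$.

*Case $\theta\le1/3$.* The restrictions to $I$ of the vectors of $F$ form an antichain. By Sperner's theorem, an antichain on three coordinates has at most 3 members, and one on four coordinates has at most 6. In both cases $|F|\le6$, so $\varphi\le6p$. Now
$$g(\tfrac13,\tfrac18)=\tfrac5{12}\ln\tfrac{10}3-\tfrac7{12}\ln\tfrac32<0.27<\ln\tfrac43 .$$
If $p\ge1/8$, then by convexity and (3),
$$g(\theta,p)\le3\theta\,g(\tfrac13,\tfrac18)<3\theta\ln\tfrac43\le\ln(1+\theta)\le-\ln\varphi .$$
If $p<1/8$, then
$$g(\theta,p)\le g(\tfrac13,\tfrac18)-\ln(8p)<-\ln(6p)\le-\ln\varphi .$$

*Case $\theta>1/3$.* Now $(1-\theta)/2<1/3$, so any three coordinates of $I$ are all $+1$ with positive $\nu$-probability. Hence $|I|=4$, and $F$ contains the four vectors with a single $-1$. This forces $w=(\frac14,\frac14,\frac14,\frac14)$ and $\theta=\frac12$, and $F$ consists of exactly those vectors.

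Thus $\varphi\le4p$. Only one vector has $w\cdot c<-\frac12$, so the zero mean of $\mu$ also gives $\varphi\le(1+p)/2$. We have
$$g(\tfrac12,\tfrac17)=\tfrac57\ln2<0.50<\ln\tfrac53,\qquad g(\tfrac12,\tfrac15)=\tfrac35\ln3-\tfrac25\ln2<0.39<\ln\tfrac32 .$$

- If $p\le1/7$, then $g<\ln\frac53-\ln(7p)<-\ln(4p)\le-\ln\varphi$.
- If $1/7\le p\le1/5$, then $\varphi\le3/5$ and $g<\ln\frac53$.
- If $p\ge1/5$, then $\varphi\le2/3$ by (3), and $g<\ln\frac32$. □

### E.3 Proof of Theorem 7

PROOF. Suppose that $\ell\Pr[u\in A\mid E]\to\infty$ along some sequence of instances. All limits below are along this sequence or a subsequence.

We have $\ell\to\infty$, so $a/n\to0$. Also $\Pr[E]\to0$, because $\ell\Pr[u\in A\mid E]\le1/\Pr[E]$. By Lemma 13, for each fixed $K$ we eventually have
$$\Pr[A\text{ is not }K\text{-repairable}\mid u\in A]>\Pr[E]\ge\Pr[E_x].\tag{4}$$
Taking $K=16$ shows that some $A$ has $J(A)\ne\emptyset$, so $t\le a$. Placing all of $A$ in a largest cell then gives $\Pr[E_x]\ge(1/16-a/n)^a$. Hence $a\to\infty$.

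Let $\mu_G$ be the distribution of $\sigma(v)$ for a uniformly random row. Pass to a subsequence on which $\mu_G\to\mu$ and $t/a\to\theta\in[0,1]$. Then $\mu$ has mean zero. Let $H$ be its support, and let $c^*$ be a cell of largest mass $p\in[\frac1{16},\frac12]$.

**Step 1: a lower bound on $\Pr[E_x]$.** We claim that
$$\Pr[E_x]\ge\begin{cases}\exp\big(-a(g(\theta,p)+o(1))\big)&\text{if }\theta>0,\\ \exp\big(-O(1+t^2/a)\big)&\text{if }\theta=0.\end{cases}\tag{5}$$

Let $p'=\mu_G(c^*)$, and let $X$ count the rows of $A$ in $c^*$. Given $X=q$, the rest of $A$ is a uniform sample from the other cells. So each $c^*_jS_j$ has conditional mean $(q-ap')/(1-p')+o(1)$ and conditional variance at most $a$.

If $q\ge q_0:=ap'+(1-p')t+4\sqrt a$, these means are at least $t+3\sqrt a$. Chebyshev's inequality and a union bound over the four cuts give $\Pr[E_x]\ge\frac59\Pr[X\ge q_0]$.

For $0<\theta<1$, take $q=\lceil q_0\rceil$. Then $q/a\to\theta+(1-\theta)p$, and
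$$\Pr[X=q]\ge\binom aq(p'-a/n)^q(1-p'-a/n)^{a-q}=e^{-a(g(\theta,p)+o(1))}.$$
For $\theta=1$, use instead $\Pr[E_x]\ge\Pr[X=a]\ge(p'-a/n)^a$.

For $\theta=0$, write $q=ap'+y$. When $|y|=o(a)$,
$$\frac{\Pr[X=q+1]}{\Pr[X=q]}=\frac{(p'(n-a)-y)\,((1-p')a-y)}{(p'a+y+1)\,((1-p')(n-a)+y+1)}\ge e^{-O((|y|+1)/a)} .$$
The interval $|X-ap'|\le\sqrt a$ has probability at least $3/4$. Shifting it up by $\Delta=\lceil t+5\sqrt a\rceil=o(a)$ places it within $X\ge q_0$, and multiplies its probability by at least $e^{-O(\Delta^2/a)}$. This proves (5).

**Step 2: two observations.** The *pattern* of $A$ is the set $J=J(A)$ together with the signs $\tau_j$ of $S_j(A)$ for $j\in J$. Let $J'\subseteq J$.

*Exchange.* Suppose that distributions $\lambda,\lambda'$ on the cells satisfy $\tau_j\mathsf E_{\lambda'}c_j>\tau_j\mathsf E_\lambda c_j$ for all $j\in J'$. Approximate them by rational distributions with the same supports, clear denominators, and double. This gives lists $c_1,\dots,c_k$ from $\operatorname{supp}\lambda$ and $c'_1,\dots,c'_k$ from $\operatorname{supp}\lambda'$ with $\tau_j\sum_i(c'_i-c_i)_j\ge2$ for all $j\in J'$. The gain offsets the loss from replacing $\sigma(u)$ by any $c'_0\in H$.

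*Separation.* Suppose that no $z\in\operatorname{conv}H$ has $\tau_jz_j>\theta$ for all $j\in J'$. A separating hyperplane then gives a probability vector $w$ on $J'$ with $\sum_jw_j\tau_jc_j\le\theta$ for all $c\in H$.

**Step 3: the case $\theta=0$.** Since $\Pr[E_x]\to0$, (5) gives $t^2/a\to\infty$ and $\Pr[E_x]\ge e^{-O(t^2/a)}$. Fix one of the finitely many patterns with $J\neq\emptyset$.

Suppose some $z\in\operatorname{conv}H$ has $\tau_jz_j>0$ for all $j\in J$. Apply the exchange with $\lambda=\mu$ and with $\lambda'$ a distribution on $H$ of mean $z$. For a fixed $K$, every $A\ni u$ with this pattern is then $K$-repairable, provided that it has at least $a\mu(c)/2$ rows in each $c\in H$. By (2), given $u\in A$, this proviso fails with probability $e^{-\Omega(a)}$. That is $o(\Pr[E_x])$, because $t^2/a=o(a)$.

Otherwise, separation gives a function $f(c)=\sum_jw_j\tau_jc_j$ that is nonpositive on $H$. It has mean zero under $\mu$, so it vanishes on $H$. The values $f(\sigma(v))$ for $v\ne u$ therefore lie in $[-1,1]$, have variance $o(1)$, and have a sum of absolute value at most 2.

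Every $A$ with this pattern has $\sum_{v\in A}f(\sigma(v))\ge t$. By (2), given $u\in A$, this has probability at most
$$\exp\big(-(t-2)^2/(o(a)+2t)\big).$$
Since $t=o(a)$, this is again $o(\Pr[E_x])$. Summing over the patterns contradicts (4).

**Step 4: the case $\theta>0$.** There are at most $(a+1)^{16}$ vectors of cell counts for $A$. By (4), along a subsequence we can choose $K\to\infty$ and count vectors that are not $K$-repairable, each with probability at least $\Pr[E_x]/(a+1)^{16}$ given $u\in A$. Pass to a further subsequence on which their pattern $(J,\tau)$ is constant and the counts divided by $a$ converge to a distribution $\nu$.

Let $\nu'$ be the empirical distribution of the cells of $A\setminus\{u\}$ for the chosen vector, so that $\nu'\to\nu$. A sample of $a-1$ independent draws from $\mu_G$ has this empirical distribution with probability at most $e^{-(a-1)D(\nu'\|\mu_G)}$ [4, Chapter 11]. Sampling without replacement from the rows other than $u$ increases the probability by a factor of at most $(n/(n-a))^a=e^{o(a)}$. By (5) and the lower semicontinuity of relative entropy,
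$$D(\nu\|\mu)\le g(\theta,p).\tag{6}$$
In particular, $\operatorname{supp}\nu\subseteq H$.

For $j\in J$ we have $\tau_j\mathsf E_\nu c_j\ge\theta$. Let $J'$ be the set of $j\in J$ where equality holds. There are three possibilities.

First, suppose $\theta=1$. Any cell in $\operatorname{supp}\nu$ agrees with $\tau$ on $J$. Taking it as $c'_0$, with $k=0$, repairs the chosen vectors for a fixed $K$. This contradicts their choice.

Second, suppose some $z\in\operatorname{conv}H$ has $\tau_jz_j>\theta$ for all $j\in J'$; this includes the case $J'=\emptyset$. Apply the exchange with $\lambda=\nu$ and with $\lambda'$ a distribution on $H$ of mean $z$. It keeps the cuts of $J'$ blocked. It also keeps those of $J\setminus J'$ blocked, because there $\tau_jS_j-t\to\infty$ while the exchange has fixed length. The cells it draws from hold $\Omega(a)$ rows of $A$, and the cells it adds to have $\Omega(n)$ rows. Again the chosen vectors are repairable for a fixed $K$, a contradiction.

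Finally, if neither holds, then $\theta<1$ and separation gives a probability vector $w$ on $J'$. Reflect the coordinates with $\tau_j=-1$. Lemma 14 now gives $D(\nu\|\mu)>g(\theta,p)$, which contradicts (6).

So no such sequence of instances exists, and $\ell\Pr[u\in A\mid E]$ is bounded by an absolute constant. □
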